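# Nonconvergence of the Generalized Alternating Projection Algorithm for Noisy Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized alternating projection (GAP) algorithm solves $y=Ax+\epsilon$ by soft thresholding each iterate at its $(m+1)$-th largest magnitude. Known guarantees for noisy data bound the error, but do not say whether the iterates have a limit. We prove that they need not, even for a Gaussian matrix and arbitrarily small noise. When $m$ and the dimensions of $A$ grow proportionally, there is an event of probability bounded away from zero on which every fixed point is unstable for every step-size. With probability also bounded away from zero, some fixed point is attracting. The analysis extends to adaptively iterative thresholding (AIT).

## I. Introduction

Compressive sensing seeks a $K$-sparse signal $x\in\mathbb R^N$ from measurements
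$$y=Ax+\epsilon,\qquad A\in\mathbb R^{M\times N},\quad M<N.$$
The GAP algorithm of Liao, Li and Carin [2] alternates a projection onto $\{w:Aw=y\}$ with a soft thresholding that leaves $m$ nonzero entries. Yuan, Jiang and Wilford [1] added a step-size $\alpha$. Their theorem for noisy data, like that of [3] for AIT, bounds the eventual error by a multiple of the noise. They also estimate the noise from the limit of the iterates.

We ask whether this limit exists. For small $\alpha$ one would expect so. Soft thresholding at a fixed threshold converges for all data [5], [6], and so, under mild conditions, does hard thresholding at a fixed sparsity [7].

We show that GAP behaves differently. Throughout, $A$ has independent $\mathcal N(0,1/M)$ entries, $x$ and $\epsilon$ are deterministic, $I_+$ is the support of $x$, and
$$\frac MN\to\rho,\quad \frac mN\to\mu,\quad 0<\mu<\rho<1,\qquad K\le c_0N,\quad 0<\|\epsilon\|\le c_0\min_{i\in I_+}|x_i|. \tag{1}$$
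Here $c_0=c_0(\mu,\rho)>0$ is a small constant. The results are as follows.

- With probability bounded away from zero, all fixed points are unstable for all $\alpha>0$, and GAP does not converge. In any long run of consecutive values of $m$, this happens for at least one value with probability close to one (Theorem 1).
- With probability bounded away from zero, one fixed point is attracting for all $\alpha$ up to any given $\alpha_0<2$ (Theorem 2). Stability therefore obeys no zero–one law.

Section II identifies the fixed points with knots of a Lasso path. Section III studies that path one knot at a time and proves both theorems. Section IV treats AIT and discusses earlier work.

## II. The Generalized Alternating Projection Algorithm

### A. Review of the Algorithm

Put $G=A^\top(AA^\top)^{-1}A$ and $b=A^\top(AA^\top)^{-1}y=Gx+e$. From a deterministic $\theta_0$, GAP iterates
$$w_{t+1}=\theta_t+\alpha(b-G\theta_t),\qquad \theta_{t+1}=\mathcal S_m(w_{t+1}). \tag{2}$$
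Here $\mathcal S_m(w)$ soft-thresholds $w$ at its $(m+1)$-th largest magnitude. This map is continuous and has finitely many linear pieces.

We write $G_{VW}$ for submatrices and $G_W=G_{WW}$. Unmarked norms are Euclidean or spectral. The constants $c,C>0$ depend only on $\mu,\rho$ and may change from line to line, and $N$ is large.

The law of $(G,e)$ is invariant under $(G,e)\mapsto(OGO^\top,Oe)$ for orthogonal $O$. Hence, given $\|e\|$, the matrix $G$ is a uniform projection of rank $M$, and $e$ is uniform on a sphere in its range. Also $\|e\|\le\|\epsilon\|/\sigma_{\min}(A)\le C\|\epsilon\|$ with probability tending to one. We condition on such a value of $\|e\|$ and rescale the data, so that
$$\|e\|=\sqrt N\le Cc_0\min_{i\in I_+}|x_i|.$$
Almost surely, all principal submatrices of $G$ of order at most $M$ are invertible. We also have:

**(P)** Given $G$, the vector $b$ almost surely avoids any fixed proper affine subspace of the range of $G$.

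### B. Fixed Points via the Lasso Path

Consider
$$\min_\theta\ \tfrac12\theta^\top G\theta-b^\top\theta+\lambda\|\theta\|_1 .$$
This is the preconditioned Lasso of [9]. The columns of its design are almost surely in general position, so the solution is unique, continuous and piecewise affine in $\lambda>0$ [8].

We follow the path as $u=1/\lambda$ increases, and set $\beta=u\theta$. Let $T$ be the support and $s$ the vector of signs on $T$. The optimality conditions say that $ub-G\beta$ equals $s$ on $T$, and equals a vector $g\in[-1,1]^{T^c}$ on $T^c$. Thus
$$\beta_T=G_T^{-1}(ub_T-s),\qquad g=up+q(0), \tag{3}$$
where
$$p=b_{T^c}-G_{T^cT}G_T^{-1}b_T,\qquad q(z)=G_{T^cT}(G_T-z)^{-1}s .$$
Padded with zeros, $p$ lies in the range of the projection $G$. Hence $G_{TT^c}p=0$, and $p\perp q(z)$.

**Definition 1.** A *knot of level* $k\le M-2$ is a point of the path with $|T|=k$ and $g_j=s_j\in\{\pm1\}$ for some $j\notin T$. At a knot we write
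$$U=T\cup\{j\},\qquad f(z)=1-s_jq_j(z),\qquad v=f(0)=us_jp_j .$$

By (P), almost surely $v\neq0$ and $j$ is unique. Indeed, two such indices would place $k+2$ entries of $b$ in a subspace of dimension $k+1$.

Let $\Gamma(z)=G_{T^c}-z-G_{T^cT}(G_T-z)^{-1}G_{TT^c}$, and let a prime denote $d/du$. By block elimination, replacing $T$ by $U$ in (3) has the following effect, where $i\notin U$:
$$
\begin{aligned}
\beta_j'&=p_j/\Gamma_{jj}(0), & \Delta\beta_T'&=-G_T^{-1}G_{Tj}\,\beta_j',\\
\Delta p_i&=-\Gamma_{ij}(0)\,\beta_j', & \Delta q_i(-1)&=\Gamma_{ij}(-1)\,s_jf(-1)/\Gamma_{jj}(-1).
\end{aligned}\tag{4}
$$
So if $v>0$, the support changes from $T$ to $U$, and we call the knot an *entry*. If $v<0$, it changes from $U$ to $T$, and we call the knot an *exit*. The levels of consecutive knots differ by at most one.

The support is empty for small $u$. On the last piece of the path $p=0$, so there $|T|\ge M$ by (P). Consequently,
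$$\sum_{\text{knots of level }k}\operatorname{sign}v=1. \tag{5}$$
Each pair $(T,s)$ occurs on an interval of $u$, so there are at most $2\cdot3^N$ knots.

**Lemma 1.** *Almost surely, for every $\alpha>0$, the fixed points of (2) are the knots of level $m$. One iteration maps a neighborhood of such a knot into $\mathbb R^T$. Near the knot in $\mathbb R^T$, the iteration is affine with linear part $I-\alpha J$, where*
$$J=G_T-s_j\,s\,G_{jT},\qquad \det(J-z)=\det(G_T-z)\,f(z).$$

*Proof.* Write the threshold at a fixed point as $\alpha\lambda$. The case $\lambda=0$ gives $b=G\theta$ with $\theta$ being $m$-sparse, which (P) excludes. For $\lambda>0$, being fixed means that the optimality conditions hold, that at most $m$ entries of $\theta$ are nonzero, and that at least $m+1$ entries of $ub-G\beta$ have modulus one. This describes the knots of level $m$.

At such a knot, $|w_i|$ exceeds $\alpha\lambda$ on $T$, equals it at $j$, and is smaller elsewhere. So nearby $\mathcal S_m(w)=w_T-s_jw_js$, which gives $J$. The last identity is the matrix determinant lemma. ∎

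**Definition 2.** A knot is *unstable* if $J$ has a negative eigenvalue. The value $m$ is *bad* if all knots of level $m$ are unstable.

Neither notion involves $\alpha$. Since $f(-\infty)=1$, a knot is unstable if $f(0)<0$ or $f(-1)<0$. In particular, every exit is unstable.

**Lemma 2.** *Fix $\alpha>0$ and $\theta_0$. Almost surely, $\theta_t$ does not converge to an unstable knot.*

*Proof.* Each iterate has the form $Q(G)b+Q_0(G)$, with $(Q,Q_0)$ in a countable family of polynomial maps. It suffices to treat one such pair and one choice of $(T,s,j,s_j)$.

Suppose that $\theta_t\to\theta^*$ and $J^\top\phi=z\phi$, with $z<0$ and $\phi\ne0$. Since $G_T\succ0$, we have $s^\top\phi\ne0$, and we normalize $s^\top\phi=1$. Let $\tilde\phi\in\mathbb R^N$ equal $\phi$ on $T$, $-s_j$ at $j$, and zero elsewhere. The eigenvalue equation becomes $(G\tilde\phi)_T=z\phi$. Each $G$ admits finitely many such pairs $(\phi,z)$.

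Eventually $\phi^\top(\theta_t-\theta^*)_T$ is multiplied by $1-\alpha z>1$ at each step, so it must vanish. Optimality gives $\tilde\phi^\top(b-G\theta^*)=0$. Hence
$$\tilde\phi^\top b=z\,\phi^\top\big(Q(G)b+Q_0(G)\big)_T .$$
By (P), it suffices to show that for almost every $G$, each pair $(\phi,z)$ satisfies
$$F:=G\big(\tilde\phi-zQ(G)^\top\phi\big)\ne0,$$
where $\phi$ is padded with zeros.

We parametrize all triples $(\phi,z,G)$ with $s^\top\phi=1$, $z<1$ and $(G\tilde\phi)_T=z\phi$. First choose $(\phi,z)$. Next choose $\eta=G\tilde\phi$. Since $\eta\perp\tilde\phi-\eta$, the vector $\eta_{T^c}$ ranges over the sphere with center $\tilde\phi_{T^c}/2$ and squared radius $\frac14+(z-z^2)\|\phi\|^2$. Finally choose a projection of rank $M-1$ in $\{\eta,\tilde\phi\}^\perp$.

The cases $\eta=0$ and radius zero make $G_U$ singular, and we discard them. The remaining triples form a connected real-analytic manifold of dimension
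$$m+(N-m-1)+(M-1)(N-M-1)=M(N-M).$$
On this manifold $F$ is analytic, and $F=\eta\ne0$ at $z=0$. Its zero set is therefore null. So is the image of that set in the manifold of projections $G$, which has the same dimension. ∎

## III. Nonconvergence of GAP

There may be several knots of level $m$, and their supports depend on the data. We must show that all of them can be unstable at once.

### A. Uniform Bounds

Write $n=N-k$ for a knot of level $k$. We call the knot *admissible* if $|k-m|\le\sqrt N$, $I_+\subset T$, and
$$
\begin{gathered}
G_T\succeq cI,\qquad c\le u\le C,\qquad cN\le\|p\|^2\le N,\qquad c\le\|g\|^2/n\le1-c,\\
\|a_0q(0)+a_1q(-1)\|^2\ge cN(a_0^2+a_1^2)\quad\text{for all real }a_0,a_1 .
\end{gathered}\tag{6}
$$

**Lemma 3.** *For suitable constants there is an event $\mathcal E$, with $\mathbb P(\mathcal E^c)\le10^{-N}$, on which $G_W\succeq cI$ whenever $|W|\le(m+M)/2$, and every knot with $|k-m|\le\sqrt N$ is admissible.*

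*Proof.* Let $\xi$ be a uniform unit vector in dimension at most $N$, and let $\Pi$ be a projection of rank $l\ge cN$. The beta law of $\|\Pi\xi\|^2$ gives
$$\mathbb P(\|\Pi\xi\|\le a)\le(Ca)^l. \tag{7}$$
For a small constant $a$, this survives a union bound over exponentially many cases.

An $a$-net of the unit sphere of $\mathbb R^W$ needs at most $(3/a)^{|W|}$ points, and $M-|W|\ge cN$. Thus (7) gives $G_W\succeq cI$.

At a knot put $r=b-G\theta=e-G(\theta-x)$. Optimality gives $\lambda\sqrt k\le\|r\|$ and
$$\langle r,\theta-x\rangle\ge\lambda(\|\theta\|_1-\|x\|_1)\ge-\lambda\sqrt K\|\theta-x\| .$$
Since $\|r\|^2=\langle r,e\rangle-\langle r,\theta-x\rangle$, we obtain
$$\|r\|\le\|e\|+\sqrt{K/k}\,\|\theta-x\|.$$
The bound on $G_W$ gives $\|\theta-x\|\le C(\|e\|+\|r\|)$. For small $c_0$ it follows that
$$\|r\|\le3\|e\|,\qquad \|\theta-x\|\le C\|e\|<\min_{I_+}|x_i|. \tag{8}$$
In particular, $I_+\subset T$.

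For $T\supset I_+$, the vector $p$ is the projection of $e$ onto a subspace of dimension $M-k$ determined by $G$. So (7) gives the bounds on $\|p\|$. The bounds on $u$ follow from $\|p\|\le\|r\|\le3\sqrt N$ and $\sqrt k\le u\|r\|\le\sqrt N$.

By (7), every vector in $\{\pm1\}^N$ is at distance at least $c\sqrt N$ from the range of $G$. That range contains $(s,g)$. Hence $\sum(1-g_i^2)\ge\sum(1-|g_i|)^2\ge cN$.

Finally, let $(t_i,o_i)$ be the eigenpairs of $G_T$. Since $G_{TT^c}G_{T^cT}=G_T-G_T^2$,
$$\|a_0q(0)+a_1q(-1)\|^2=\sum_i t_i(1-t_i)\Big(\frac{a_0}{t_i}+\frac{a_1}{t_i+1}\Big)^2\langle s,o_i\rangle^2 .$$
The spectral distribution of $G_T$ tends to Wachter's law [10], which has positive density on a subinterval of $(0,1)$. By concentration on the orthogonal group [11, Sec. 4.4], a Lipschitz linear statistic of the eigenvalues deviates from its mean by $cN$ with probability at most $e^{-cN^2}$. Outside an event of that size, two fixed disjoint closed subintervals of $(0,1)$ each contain $cN$ eigenvalues.

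The eigenvectors are Haar distributed, so by (7) the projection of $s$ onto each of these two spectral subspaces has norm at least $c\sqrt N$. The linear function $a_0(t+1)+a_1t$ has modulus at least $c\sqrt{a_0^2+a_1^2}$ throughout one of the intervals. This proves the last line of (6), and also $\|g\|^2\ge\|q(0)\|^2\ge cN$. ∎

The event $\mathcal E^c$ contributes $O(0.3^N)$ to any expected number of knots. Deterministic statements below are made on $\mathcal E$.

### B. The Distribution at a Knot

Fix $T\supset I_+$ and $s$. A rotation $O=I_T\oplus H$ fixes $x$ and the affine function $\beta_T$ in (3). It multiplies $g$, $p$ and $q(z)$ by $H$, and so preserves (6).

Let $\omega=(G,e,T,s,u,j,s_j)$ be such that the formulas (3) satisfy (6) and $\operatorname{sign}\beta_T=s$. Define $\mathbb P_\omega$ as the law of the rotated data when $H$ is Haar distributed, conditioned on $(Hg)_j=s_j$ and $\|Hg\|_\infty\le1$. The rotated data have an admissible knot at $u$, and we keep the same letters for them.

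Under $\mathbb P_\omega$, the vector $(g_i)_{i\notin U}$ is uniform on the intersection of a sphere with a cube. Given $g$, the law is invariant under the rotations of $\mathbb R^{T^c}$ that fix $g$. We draw two consequences.

First, choose a density $\psi(a)\propto e^{-\sigma a^2}$ on $[-1,1]$ with second moment $(\|g\|^2-1)/(n-1)$. By (6), $|\sigma|\le C$. Then $(g_i)_{i\notin U}$ is a sample from $\psi$ conditioned on its sum of squares taking its mean value. As in [13], the local limit theorem gives:

**(D)** Any set of at most $2n/3$ of these coordinates has joint density at most $C\prod\psi(g_i)$.

Indeed, the ratio to $\prod\psi(g_i)$ is a value of the density of the remaining sum of squares, at most $C/\sqrt n$, divided by the density of the full sum at its mean, at least $c/\sqrt n$.

Second, call an event *negligible* if its probability is at most $e^{-c\log^2N}$. Take one or two orthogonal vectors with norms at least $c\sqrt N$ and entries at most $C\log N$. In their orthogonal complement, a uniform vector of norm $\nu\sqrt n$, with $\nu\le C$, is obtained by projecting and normalizing a standard Gaussian vector $\xi$. Outside a negligible event it equals $\nu\xi+O(N^{-2/5})$ entrywise. Since $\langle p,g\rangle=u\|p\|^2$, this yields
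$$p=\gamma g+\nu\xi+O(N^{-2/5}),\qquad \gamma=\frac{u\|p\|^2}{\|g\|^2},\quad \nu^2=\frac{\|p\|^2\|q(0)\|^2}{n\|g\|^2}. \tag{9}$$
Here $\xi$ is independent of $g$, and $\gamma,\nu\in[c,C]$. By the same symmetry, $\mathbb E_\omega v=u\gamma$ exactly, and each moment of $v$ is bounded.

Now condition on both $g$ and $p$, with $\|p\|_\infty\le\log N$. Their span has the orthogonal basis $p,q(0)$, and $q(-1)\perp p$. By (6), outside a negligible event,
$$q(-1)=\gamma_1(g-up)+\nu_1\tilde\xi+O(N^{-2/5}),\qquad |\gamma_1|\le C,\quad c\le\nu_1\le C, \tag{10}$$
where $\tilde\xi$ is standard Gaussian and independent of $(g,p)$.

**Lemma 4.** *For $|k-m|\le\sqrt N$ there is a measure $\Lambda_k$, with total mass in $[c,C]$, such that every nonnegative function $\Phi$ of the data and the knot satisfies*
$$\mathbb E\sum_{\text{admissible knots of level }k}\Phi=\int\mathbb E_\omega\big[|v|\,\Phi\big]\,d\Lambda_k(\omega). \tag{11}$$

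*Proof.* For each $(T,s,j,s_j)$, apply an independent Haar rotation $H$. This does not change the law of the data. The function $u\mapsto(Hg)_j$ is affine, and where it equals $s_j$ its slope has modulus $|v|/u$. Rice's formula [12], which here is the change of variables from $(Hq(0))_j$ to $u$, gives (11) with
$$d\Lambda_k=u^{-1}\pi(\omega)\,du\,d\mathbb P(G,e),$$
summed over $(T,s,j,s_j)$. Here $\pi(\omega)$ is the density of $(Hg)_j$ at $s_j$, multiplied by the conditional probability that $\|Hg\|_\infty\le1$. This measure is finite by (6).

Apply (11) to entries and to exits, and subtract. By (5),
$$\int u\gamma\,d\Lambda_k=1+o(1).$$
Since $u\gamma\in[c,C]$, the bound on the mass follows. ∎

### C. The Path near a Knot

Put $L=\lceil\log^3N\rceil$. From a knot at $u$, let *time* $\tau$ refer to the point $u+\tau/N$.

Extrapolate $\beta_i$ for $i\in T$, and $g_i$ for $i\notin U$, by (3). Ignore coordinates whose slope in $u$ has modulus below $N^{-1/8}$. A time at which $g_i=\pm1$ or $\beta_i=0$ is a *predicted event*. For $\tau>0$ these are the predicted entries and exits, respectively. They are determined by $(\omega,g,p)$, and the exits by $\omega$ alone.

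Let $X(\tau)$ and $Y(\tau)$ count the indices $i\notin U$ with a predicted event in $(0,\tau]$ and in $[-\tau,0)$, respectively. Define
$$a_\pm=2\psi(1)\,\frac nN\,\mathbb E(\gamma+\nu\xi_1)_\pm ,$$
where the subscripts on the right denote positive and negative parts. Then $a_+-a_-=2\psi(1)\gamma n/N\ge5d$ for a constant $d>0$. Let $R$ be the least number $R\ge1$ such that
$$X(\tau)\ge(a_+-d)\tau-R,\qquad Y(\tau)\le(a_-+d)\tau+R\qquad(0\le\tau\le L^2).$$

**Definition 3.** An admissible knot is *regular* if the following hold.

1. $|v|\ge N^{-1/10}$, $\|p\|_\infty\le\log N$ and $|f(-1)|\le\log N$.
2. The entries of $G_T^{-1}G_{Tj}$, and $\Gamma_{ij}(0),\Gamma_{ij}(-1)$ for $i\notin U$, have modulus at most $N^{-1/2}\log N$.
3. $R\le\log^2N$.
4. Each predicted entry in $(0,L^2]$ is at least $N^{-1/10}$ away in time from all other predicted entries and from the first $5L$ predicted exits.

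**Lemma 5.** *Uniformly in $\omega$, we have $\mathbb E_\omega[|v|\mathbf 1_{\rm irregular}]\le N^{-1/20}$ and $\mathbb E_\omega[|v|R^2]\le C$.*

*Proof.* We take the four conditions in turn.

1) The event $|v|<N^{-1/10}$ contributes at most $N^{-1/10}$. By the rotation invariance given $g$, the other two bounds fail only on a negligible event.

2) The entries of $G_T^{-1}G_{Tj}$ are the $j$-th coordinates of the columns of $G_{T^cT}G_T^{-1}$. Each column has norm at most $C$. It is the sum of a multiple of $g$, with entries $O(N^{-1/2})$, and a spherically symmetric vector in $g^\perp$. So the bound fails only on a negligible event. The same argument applies to $(\Gamma_{ij}(z))_{i\notin U}$, using the rotations that fix both $g$ and coordinate $j$.

3) When $\|p\|_\infty\le\log N$ and $\tau\le L^2$, the index $i$ is counted in $X(\tau)$ exactly if
$$\operatorname{sign}(g_i)\,p_i\ge\max\{N^{-1/8},\,N(1-|g_i|)/\tau\}.$$
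By (9), this event lies between two events depending only on $(g_i,\xi_i)$. Under $\psi\otimes\mathcal N(0,1)$, both have probability $(a_++o(1))\tau/n$. The same holds for $Y$, with $a_-$ in place of $a_+$.

Split the coordinates into two halves, and apply (D) and Chernoff's bound to each half. Apart from one negligible event, the inequalities defining $R$, with $R$ replaced by $l$, then fail at a given $\tau$ with probability at most $Ce^{-c(\tau+l)}$. Summing over integer $\tau$ and using the monotonicity of $X$ and $Y$ gives
$$\mathbb P_\omega(R>l)\le Ce^{-cl}+e^{-c\log^2N}.$$
Since $R\le CN$, this also proves the moment bound.

4) Fix a time interval in $[0,2L^2]$ of length $O(N^{-1/10})$. By (9), a predicted entry of $i$ in this interval confines $g_i$, given $\xi_i$, to a set of measure $O(N^{-11/10}\log N)$. Now use (D). Take a union bound over single coordinates and the $5L$ exits, and over pairs of coordinates and $O(L^2N^{1/10})$ overlapping intervals. The failure probability is at most $N^{-1/10}\log^CN$. Finally, $|v|\le C\log N$ outside a negligible event. ∎

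**Lemma 6.** *Let $\kappa_0,\dots,\kappa_h$ be consecutive regular knots, with $1\le h\le4L$.*

*(a) The first $h$ events predicted at $\kappa_0$ for positive times are entries and exits in the same order as $\kappa_1,\dots,\kappa_h$. Each entry has the predicted coordinate $i$ and sign. Its values of $p_i$ and $q_i(-1)$ differ from those at $\kappa_0$ by at most $N^{-1/3}$.*

*(b) The level of $\kappa_h$ minus the level of $\kappa_0$ is at least $ch-C\big(R(\kappa_0)+R(\kappa_h)\big)$. In particular, if $h\ge L$, the level rises by at least $cL$.*

*Proof.* On $\mathcal E$ we have $c\le\Gamma_{jj}(0)\le C$ and $\Gamma_{jj}(-1)\ge1$. By (4), a regular knot changes the slopes and the values $q_i(-1)$ of the other coordinates by $O(N^{-1/2}\log^2N)$. The total change over all these knots is at most $N^{-1/3}$. The knot's own coordinate has slope at least $cN^{-1/10}$ in modulus on both sides.

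Let $\tau_h$ be the time of $\kappa_h$, measured from $\kappa_0$, and put $\tau^*=\min(\tau_h,L^2)$. Up to time $\tau^*$, a coordinate that has had an event keeps moving away from that boundary, and each $g_i$ moves by $o(1)$. So no coordinate has a second event.

A slope of modulus at least $N^{-1/8}$ changes by a factor $1+O(N^{-5/24})$ before the event of its coordinate. Hence every actual event in $(0,\tau^*]$ is predicted, and every event predicted in $(0,\tau^*-N^{-1/5})$ occurs. In both cases the two times differ by at most $N^{-1/5}$.

Since $X(L^2/2)>4L$, it follows that $\tau_h\le L^2/2+1$. By condition 4, errors of size $N^{-1/5}$ cannot exchange an entry with another event. This proves (a).

For (b), let $E_+$ and $E_-$ count the entries and exits strictly between $\kappa_0$ and $\kappa_h$. We count entries forward from $\kappa_0$. The same argument, run backward from $\kappa_h$, counts exits. Thus
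$$E_+\ge X_{\kappa_0}\big((\tau_h-1)_+\big),\qquad E_-\le Y_{\kappa_h}(\tau_h+1).$$
The quantities $u$, $n/N$, $\|p\|^2/N$ and $\|g\|^2/N$ differ by $o(1)$ at the two knots, and so do $a_\pm$. Therefore
$$E_+\ge(a_+-d)\tau_h-CR(\kappa_0),\qquad E_-\le(a_+-3d)\tau_h+CR(\kappa_h).$$
Eliminating $\tau_h$ gives $E_-\le(1-c)E_++C(R(\kappa_0)+R(\kappa_h))$. Since $E_++E_-=h-1$, and the level rises by at least $E_+-E_--1$, the claim follows. ∎

Let $B$ be the number of irregular knots with level within $20L$ of $m$. By Lemmas 3–5,
$$\mathbb EB\le CLN^{-1/20}. \tag{12}$$

Call a knot of level $m$ *opening* if its $L$ predecessors have lower levels. The first knot $\kappa^*$ of level $m$ is opening. Below, a *step* is a move from one knot to the next.

**Lemma 7.** *There are at most $1+B$ opening knots and at most $CL(1+B)$ knots of level $m$. For fixed $\ell$, if $B=0$, all knots with levels in $[m,m+\ell)$ lie among $\kappa^*$ and the next $L-1$ knots.*

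*Proof.* Take an opening knot other than $\kappa^*$. The previous knot of level $m$ is followed by $L$ knots of lower level. By Lemma 6(b), one of these $L+1$ knots is irregular. Distinct opening knots give disjoint such groups, which proves the first bound.

Suppose a knot of level $m$ and its $2L$ predecessors are regular. By Lemma 6(b), the knots $L$ to $2L$ steps earlier have lower levels. So the knot lies fewer than $L$ steps after an opening knot. This proves the second bound.

Now let $B=0$. Suppose some knot at least $L$ steps after $\kappa^*$ has level below $m+\ell$, and take the first one. By Lemma 6(b), it is more than $4L$ steps after $\kappa^*$, so its level is $m+\ell-1$. By Lemma 6(b) again, the knot $L$ steps before it has a lower level. This contradicts the choice of the first one. ∎

### D. Unstable Case

We now read the whole cluster of fixed points from a single earlier knot, where (10) supplies independent randomness.

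An *anchor* is an admissible knot of level below $m$ whose predicted events, taken in order, first produce a knot of level $m$ at step $L$. Its level is within $L$ of $m$. Being an anchor depends only on $(\omega,g,p)$.

If an anchor and the next $2L$ knots are regular, Lemma 6(a) shows that the knot $L$ steps later is opening. Hence there are at most $1+CLB$ anchors. When $B=0$ there is exactly one, namely the knot $L$ steps before $\kappa^*$.

Fix $\ell\ge1$ and $D>0$. For an anchor and $0\le l<\ell$, let $V_l$ be the set of coordinates predicted to enter at level $m+l$ within $2L$ steps. Let $s_i$ be their predicted signs. The sets $V_l$ are disjoint. Put $W_l=\sum_{i\in V_l}(1+p_i^2)$. We call the anchor

- *light* if $\|p\|_\infty\le\log N$ and $\sum_lW_l\le D\ell$;
- *marked* if, for some $l$, we have $s_iq_i(-1)>2$ for all $i\in V_l$.

When $B=0$, Lemma 6(a) bounds $\sum_lW_l$ by $C\sum(1+v^2)$, summed over the knots with levels in $[m,m+\ell)$. By (11), this sum has mean at most $C\ell$. By Markov's inequality, the expected number of light anchors is at least $1-C/D-o(1)$.

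Condition on a triple $(\omega,g,p)$ that gives a light anchor. At least $\ell/2$ of the indices $l$ have $W_l\le2D$. For each of them, consider the event
$$\nu_1s_i\tilde\xi_i>3+C(1+|p_i|)\quad\text{for all }i\in V_l .$$
These events are independent, and each has probability at least $e^{-CD}$. By (10), any one of them makes the anchor marked, apart from a negligible event.

The weight $|v|$ in (11) is fixed by this conditioning. Summing (11) over the possible levels of an anchor, the expected number of marked anchors is therefore at least
$$\Big(1-\frac CD\Big)\Big(1-(1-e^{-CD})^{\ell/2}\Big)-o(1). \tag{13}$$
By (12), the event $B\ge1$ contributes at most $\mathbb E[(1+CLB)\mathbf 1_{B\ge1}]=o(1)$ to this expectation. So (13) also bounds from below the probability that $B=0$ and the unique anchor is marked.

On that event, Lemmas 6(a) and 7 show that for some $l$, every entry of level $m+l$ has $f(-1)<0$. Exits are always unstable, so $m+l$ is bad.

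In (13) take first $\ell=1$ with $D$ a large constant, and then $D=c\log\ell$. Together with Lemma 2, this proves the following.

**Theorem 1.** *Under (1), there are constants $c_1,C_1>0$, depending only on $\mu$ and $\rho$, such that*
$$\liminf_{N\to\infty}\mathbb P(m\text{ is bad})\ge c_1,$$
*and, for every fixed $\ell\ge2$,*
$$\liminf_{N\to\infty}\mathbb P(\text{one of }m,\dots,m+\ell-1\text{ is bad})\ge1-\frac{C_1}{\log\ell}.$$
*For every $\alpha>0$ and every $\theta_0$, almost surely on the event that $m$ is bad, neither $\theta_t$ nor $w_t$ converges.*

This covers the original step-size $\alpha=1$ of [2]. The event does not depend on $\alpha$. By Fubini's theorem, almost every problem in it defeats almost every step-size simultaneously.

### E. Stable Case

Fix $\alpha_0\in(0,2)$, and let constants now depend on $\alpha_0$ as well. Put $\Omega=\{z\in\mathbb C:|1-\alpha_0z|\ge1\}$. At an admissible knot of level $m$, we have $\|I-\alpha_0G_T\|\le1-c$. So if $f$ has no zero in $\Omega$, then $J$ has no eigenvalue there. By Lemma 1, the knot is then attracting for all $\alpha\in(0,\alpha_0]$.

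On $\Omega$ we expand
$$(G_T-z)^{-1}=\alpha_0\sum_{l\ge0}(I-\alpha_0G_T)^l(1-\alpha_0z)^{-l-1}.$$
Splitting $q(z)$ along $g$ and $g^\perp$ gives, under $\mathbb P_\omega$,
$$f(z)=\bar f(z)-\sum_{l\ge0}\zeta_l(1-\alpha_0z)^{-l-1},\qquad \bar f(z)=1-\frac{s^\top(I-G_T)(G_T-z)^{-1}s}{\|g\|^2}.$$
By rotation invariance, the $\zeta_l$ are jointly distributed as $\langle d_l,\xi\rangle\sqrt{n-1}/\|\xi\|$. Here $\xi$ is standard Gaussian in $\mathbb R^{n-1}$, and the $d_l$ are fixed vectors with $\|d_l\|\le C(1-c)^l$.

For $0<t<2/\alpha_0$, the set $\{z:\operatorname{Re}(t-z)^{-1}>1/t\}$ is the open disc with diameter $[0,t]$, which misses $\Omega$. Hence $\operatorname{Re}\bar f\ge\bar f(0)=u\gamma$ on $\Omega$.

The event $\sum|\zeta_l|\le u\gamma/2$ has probability at least $c$. To see this, fix a large constant $l_0$ and require the projection of $\xi$ onto the span of $d_0,\dots,d_{l_0}$ to be small. The remaining part of $\xi$ is independent, and its contribution is small by Markov's inequality.

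On this event $\operatorname{Re}f\ge u\gamma/2$ on $\Omega$, and in particular $v\ge u\gamma/2$. By (11), the number $Z$ of such knots of level $m$ satisfies $\mathbb EZ\ge c$.

By Lemma 7 and (12), $\mathbb E[Z\mathbf 1_{B\ge1}]=o(1)$. On $\mathcal E\cap\{B=0\}$, apply Lemma 6(b) to the first and last knots of level $m$. It gives $Z^2\le C\sum R^2$, summed over that level. By Lemmas 4 and 5, this sum has bounded mean. The Cauchy–Schwarz inequality now gives $\mathbb P(Z\ge1)\ge c$, which proves the next theorem.

**Theorem 2.** *Assume (1) and fix $\alpha_0\in(0,2)$. With probability bounded away from zero as $N\to\infty$, GAP has a fixed point that is locally attracting, at a linear rate, for every $\alpha\in(0,\alpha_0]$. In particular, $\limsup_{N\to\infty}\mathbb P(m\text{ is bad})<1$.*

### F. Noise Estimation

The noise estimator of [1] is $\hat\epsilon_t=A(w_{t+1}-\theta_t)/\alpha=y-A\theta_t$. If $2m\le M$, then $A$ is bounded below on differences of $m$-sparse vectors. Thus $\hat\epsilon_t$ has no limit whenever $\theta_t$ has none.

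This is a failure of stability rather than of accuracy: by (8), every fixed point is within $C\|\epsilon\|$ of $x$. For $\epsilon=0$, the same argument leaves $x$ as the only fixed point. The constant $c_1$, however, does not decrease as $\epsilon\to0$.

## IV. Relation to Adaptively Iterative Thresholding Algorithms

### A. Extension of the Analysis

AIT is the iteration (2) with $G=A^\top A$ and $b=A^\top y$. Rescale so that $\|\epsilon\|=\sqrt N$. Property (P) holds because, given $G$, the vector $A^\top\epsilon$ is a nondegenerate linear image of a uniform point on a sphere.

For $T\supset I_+$, let $\hat p$ be the component of $\epsilon$ orthogonal to the columns of $A_T$. Put
$$\hat q(z)=A_T(G_T-z)^{-1}s,\qquad \hat g=u\hat p+\hat q(0).$$
Then $\hat p\perp\hat q(z)$, and $p,q(z),g$ are the images of $\hat p,\hat q(z),\hat g$ under $A_{T^c}^\top$. The law of $G$ was used in the following five places.

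1) *Lemma 2.* Parametrize the triples $(\phi,z,A)$ by $(\phi,z)$, then $\eta=A\tilde\phi\ne0$, then $A_T$ subject to $A_T^\top\eta=z\phi$, and then the columns outside $U$. This is a connected analytic manifold of dimension $MN$. At $z=0$ we have $F=A^\top\eta\ne0$.

2) *Lemma 3.* Add to $\mathcal E$ the condition that the singular values of $A$ lie in $[c,C]$. Replace (6) by $cI\preceq G_T\preceq CI$, $c\le u\le C$, $cN\le\|\hat p\|^2\le N$, and its last line for $\hat q$. The proof uses $r=y-A\theta$, for which $c\sqrt N\le u\|r\|\le C\sqrt N$. The weights $t_i(1-t_i)$ become $t_i$. The Marchenko–Pastur law and Gaussian concentration [11] supply the two intervals.

3) *Lemma 4.* Take $\omega=(A_T,T,s,u,j,s_j)$, and apply Rice's formula to the independent Gaussian columns outside $T$. Under $\mathbb P_\omega$, the $g_i$ with $i\notin U$ are independent, and $\psi$ is the density of $\mathcal N(0,\|\hat g\|^2/M)$ conditioned to lie in $[-1,1]$. Gaussian regression gives the decompositions (9) and (10) without error terms. The coefficients obey the same bounds, and $\gamma=u\|\hat p\|^2/\|\hat g\|^2$.

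4) *Lemmas 5 and 6.* Column $i$ equals $g_i\hat g/\|\hat g\|^2$ plus an independent centered Gaussian vector with covariance at most $I/M$. Each quantity in condition 2 is a linear form in column $j$, or in column $i$ given column $j$. Its norm is $O(1)$ outside a negligible event, so condition 2 follows as before. At a regular knot $\hat p$ jumps by $O(\log N)$ in norm, while $\hat g$ is continuous with derivative $\hat p$. Hence $a_\pm$ again vary by $o(1)$.

5) *Section III-E.* Now $\bar f(z)=1-s^\top(G_T-z)^{-1}s/\|\hat g\|^2$. The bound $\|I-\alpha_0G_T\|\le1-c$ holds for a small constant $\alpha_0$.

The rest of the argument is unchanged.

**Theorem 3.** *Under (1), Theorem 1 holds for AIT. Theorem 2 holds for AIT with some $\alpha_0=\alpha_0(\mu,\rho)>0$.*

### B. Relation to Earlier Results

The guarantees in [1], [3], [4] concern the distance to $x$, under restricted isometry or coherence conditions. In noise they give no limit point. Moreover, the noisy GAP theorem of [1] assumes
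$$1-\delta_{m+K}>\frac{4m+7}{4m+8}\,\|A\|^2,$$
where $\delta_{m+K}$ is the restricted isometry constant. Since $N(1-\delta_{m+K})\le\operatorname{tr}A^\top A\le M\|A\|^2$, this forces $M/N>(4m+7)/(4m+8)$. It therefore does not reach the regime (1).

Liu and Barber [14] construct objectives for which soft thresholding at a fixed sparsity stops at a poor stationary point. Their examples are worst-case, and the iterates in them converge. Feng and Selesnick [15] study fixed points and their local stability when the threshold is set by the median absolute deviation; Lemma 1 is of the same kind. We know of no earlier result showing that all fixed points of GAP or AIT can be unstable for all step-sizes.

Mousavi, Maleki and Baraniuk [16] prove that, for Gaussian designs, the limiting fraction of active Lasso variables is monotone in $\lambda$. Lemma 6(b) is a counterpart on the scale of individual knots, and it also covers the preconditioned Lasso.

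Two ideas are borrowed from elsewhere. Kac–Rice formulas have been applied to Lasso knots [17] and to equilibria of random dynamical systems [18]. Outliers of a non-Hermitian rank-one perturbation were described as zeros of a random analytic function by Tao [19]; here that function is $f$.

## V. Conclusion

The threshold of GAP is read from a single coordinate and subtracted from $m$ others. When $m$ is proportional to $M$, this feedback has a random effect of order one on the spectrum of the iteration. With probability bounded away from zero and one, it makes every fixed point unstable, however small the step-size and the noise. The same is true of AIT.

We have not computed the limiting probability that $m$ is bad, and our lower bound may be very small. We have also not estimated the size of the persistent motion. Theorem 2 is local, and it remains open whether GAP started at zero finds an attracting fixed point when one exists.
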